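# Dynamic Pricing Under Bounded Coupling: A Logarithmic Convergence Threshold and the Optimal Number of Price Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract**—The dynamic pricing algorithm of Scutari, Palomar, Facchinei and Pang uses simultaneous proximal best responses to find stationary points of a nonconvex sum of $Q$ smooth costs, each convex in its owner's variables. Its convergence theorem ties the proximal gain to the Lipschitz constant $L$ of the whole gradient. We determine how much of this requirement is due to the interaction among the users. Let $\ell$ bound the mixed second derivatives between disjoint groups of users, and let $\beta$ bound the sensitivity of a user's price to its own strategy. We show that: i) the unmodified algorithm has only stationary limit points once twice the gain exceeds $\min\{L,\beta+\ell(\ln Q+3)\}$, even if $L=\infty$; ii) in the worst case this threshold is exact up to an additive $9\ell$; and iii) for $\beta\le\ell\le L$, small $\varepsilon$ and unrestricted dimension, the optimal number of price exchanges needed to find an $\varepsilon$-stationary point is $\Theta\big(\sqrt{\ell\min\{L,\ell\ln Q\}}\,\Delta/\varepsilon^2\big)$, where $\Delta$ bounds the initial optimality gap. The lower bound covers randomized algorithms with unlimited local computation.

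## I. INTRODUCTION

In a multiuser system, each user typically knows its own cost well and learns about its effect on the others only through prices. The Distributed Dynamic Pricing Algorithm (DDPA) of Scutari, Palomar, Facchinei and Pang [1] is designed for this situation. All users simultaneously minimize their own cost, plus a linear price, plus a proximal term with gain $\tau$. The main theorem of [1] gives stationary limit points when $\tau+\mu\ge L_U/2$. Here $\mu$ is the users' strong convexity modulus and $L_U$ is the Lipschitz constant of the gradient of the social function.

The constant $L_U$ includes the curvature of each user's own cost, although the best response handles that cost exactly. One would like a guarantee that depends only on the interaction among the users. The closest results known to us are the following.

– **Successive convex approximation**: The journal version [2, Th. 3] keeps the same condition for unit steps. It allows smaller gains with damped or diminishing steps. Later extensions and complexity bounds [3], [4] involve Lipschitz constants of the objective gradient or of the surrogate gradients.

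– **Conditions based on coupling**: For a common convex quadratic cost, the regularized Jacobi method converges under a condition on the off-diagonal blocks alone [5, Th. 1]. For general convex costs, [5, Th. 2] uses a gain of order $\sqrt Q\,L_U$; see also [6]. Local proximal solves are also used to save communication in saddle problems and multiplayer variational inequalities [7].

– **Gradient methods**: If the Hessian is bounded below by $-\rho I$, the complexity of finding an $\varepsilon$-stationary point is of order $\sqrt{\rho L_U}\,\Delta/\varepsilon^2$ [8]–[11]. These lower bounds do not cover users who can solve their local problems exactly.

– **Sum-rate methods**: WMMSE [12] and its recent refinement [13] need no proximal gain, but rely on the form of the rate function.

Our contributions are: i) a weaker convergence condition for the DDPA, in which $L_U$ may be replaced by a coupling term that grows as $\ln Q$ (Theorem 2); ii) examples showing that the coefficient of this logarithm is exact (Theorem 3); and iii) an accelerated pricing scheme, with a lower bound that matches it at small tolerances and in high dimension when one constant bounds both kinds of coupling (Theorems 4 and 5). In that regime, with unrestricted $L_U$, every pricing algorithm pays a factor $\sqrt{\ln Q}$, and no larger factor is needed.

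Several tools are borrowed. Dyadic splitting and entropy-type extremal functions are classical in the study of almost additive maps [14], [15]. The accelerated scheme places the method of Monteiro and Svaiter [16] inside a proximal-point loop, as in [8], [9]. The lower bound uses the chain of Carmon, Duchi, Hinder and Sidford [10], random rotations as in [17], and a discrete form of the sliding method [18]. The new ingredients are an exact formula for the error of a simultaneous move, and a construction that hides curvature of order $\ln Q$ from every individual user.

Section II states the problem. Section III gives the threshold results and Section IV the complexity results. Section V evaluates the constants for interference channels, and Section VI concludes. All proofs are in the appendices.

## II. PROBLEM FORMULATION

There are $Q\ge2$ users. User $q$ chooses $x_q\in\mathcal K_q\subseteq\mathbb R^{n_q}$, and $x_{-q}$ collects the other strategies. With the weights of [1] absorbed into the costs, the social problem is

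$$\min_{x\in\mathcal K}\;U(x)\triangleq\sum_{q=1}^Qf_q(x_q,x_{-q}),\qquad \mathcal K\triangleq\mathcal K_1\times\dots\times\mathcal K_Q.\tag{1}$$

The price charged to user $q$ and its Jacobian with respect to $x_q$ are

$$\pi_q(x)\triangleq\sum_{r\ne q}\nabla_qf_r(x),\qquad P_q(x)\triangleq\sum_{r\ne q}\nabla^2_{qq}f_r(x).$$

Norms are Euclidean or spectral, and derivatives are taken within the affine hull of $\mathcal K$. Two vectors are called *disjoint* if no user has a nonzero block in both.

**Assumption 1:** *i)* Each $\mathcal K_q$ is nonempty, closed and convex. *ii)* Each $f_q$ is $C^2$ on $\mathcal K$, with $\nabla^2_{qq}f_q\succeq\mu I$ for some $\mu\ge0$. *iii)* $U$ is coercive on $\mathcal K$. *iv)* There are finite constants $\ell>0$ and $\bar\beta\ge\beta\ge0$ such that, on $\mathcal K$,

$$-\bar\beta I\preceq P_q(x)\preceq\beta I\quad\text{for all }q,\tag{2}$$

$$|u^T\nabla^2U(x)v|\le\ell\,\|u\|\,\|v\|\quad\text{for all disjoint }u,v.\qquad\square\tag{3}$$

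Condition (3) says that the gradient of any group of users is $\ell$-Lipschitz in the strategies of the remaining users.

We write $L_U\triangleq\sup_{\mathcal K}\|\nabla^2U\|$ and allow $L_U=\infty$. The hypotheses of [1], which bound all second derivatives, imply Assumption 1. Adding a smooth convex function of $x_q$ to $f_q$ leaves $\ell$, $\beta$ and $\bar\beta$ unchanged, but can increase $L_U$ arbitrarily.

Stationarity is measured by

$$\operatorname{res}(x)\triangleq\operatorname{dist}\big(0,\nabla U(x)+N_{\mathcal K}(x)\big),$$

where $N_{\mathcal K}$ is the normal cone. A point is *$\varepsilon$-stationary* if $\operatorname{res}(x)\le\varepsilon$, and stationary if $\operatorname{res}(x)=0$. Throughout, $\Delta\ge U(x^{(0)})-\min_{\mathcal K}U$, and

$$\theta_Q\triangleq\min\{\lceil\log_2Q\rceil,\ \ln Q+3\},\qquad\Lambda\triangleq\bar\beta+\ell\lceil\log_2Q\rceil,\qquad\rho\triangleq\bar\beta+2\ell.$$

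## III. THE CONVERGENCE THRESHOLD OF DYNAMIC PRICING

### A. Simultaneous moves: Where does the logarithm come from?

Each user predicts the effect of its move with the other strategies frozen. When all move from $y$ to $x$, these predictions miss the amount

$$\Phi(x,y)\triangleq U(x)-U(y)-\sum_q\big[U(x_q,y_{-q})-U(y)\big].\tag{4}$$

The proximal term has to absorb this error. For quadratic $U$, the error is at most $\ell\|x-y\|^2$. In general it can be larger, because the other users' moves change a user's own curvature.

Consider $U(x)=\frac12\|x\|^2\ln\|x\|^2$ with scalar strategies. Away from the origin it satisfies (3) with $\ell=1$. A user who moves alone from $0$ to $1$ leaves $U$ unchanged. If all users make this move, $U$ rises by $\frac12Q\ln Q$. We show next that, to leading order, nothing worse can happen.

### B. Convergence of the DDPA

The analysis rests on three estimates, none of which involves $L_U$.

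**Proposition 1:** *Under Assumption 1, the following hold for all $x,y\in\mathcal K$.*

*(a) $|\Phi(x,y)|\le\frac12\ell\,\theta_Q\|x-y\|^2$.*

*(b) The vector $e(x,y)$ with blocks $e_q\triangleq\nabla_qU(x)-\nabla_qf_q(x_q,y_{-q})-\pi_q(y)$ satisfies $\|e(x,y)\|\le\Lambda\|x-y\|$.*

*(c) $\nabla^2U(x)\succeq-\rho I$.* □

We recall the algorithm of [1].

---

**Algorithm 1: DDPA [1]**

**Data:** $\tau>0$ and $x^{(0)}\in\mathcal K$. Set $n=0$.

**(S.1):** In parallel, each user computes

$$x_q^{(n+1)}=\operatorname*{argmin}_{x_q\in\mathcal K_q}\Big\{f_q(x_q,x^{(n)}_{-q})+\pi_q(x^{(n)})^Tx_q+\frac\tau2\|x_q-x_q^{(n)}\|^2\Big\}.$$

**(S.2):** Increase $n$ by one and repeat.

---

**Theorem 2:** *Suppose that Assumption 1 holds and that*

$$2\tau+\mu>\min\{L_U-\mu,\ \beta+\ell\,\theta_Q\}.\tag{5}$$

*Let $2\gamma$ be the difference between the two sides. Then the iterates of Algorithm 1 satisfy*

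$$U(x^{(n+1)})\le U(x^{(n)})-\gamma\|x^{(n+1)}-x^{(n)}\|^2.$$

*They are bounded, every limit point is stationary, and*

$$\min_{1\le n\le N}\operatorname{res}(x^{(n)})^2\le\frac{(\tau+\Lambda)^2\Delta}{\gamma N}.\qquad\square$$

The first entry of the minimum in (5) gives the condition of [1], with strict inequality. Strictness is needed: for $f_1=x_2^2/2$, $f_2=x_1^2/2$, $\mathcal K=\mathbb R^2$ and $\tau=L_U/2=1/2$, the iteration is $x\mapsto-x$.

The second entry requires no upper bound on the users' own curvature. In particular, $\tau=\Lambda$ always satisfies (5), and it produces an $\varepsilon$-stationary point within $\lceil8\Lambda\Delta/\varepsilon^2\rceil$ iterations.

Condition (5) is nearly necessary, for every value of the parameters.

**Theorem 3:** *Let $Q\ge2$, $\ell,\tau>0$, $\beta,\mu\ge0$ and $L\le\infty$ satisfy*

$$2\tau+\mu\le\min\{L-\mu,\ \beta+\ell\ln Q\}-6\ell.\tag{6}$$

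*Then there is an instance of (1) on $[-1,1]^Q$ that satisfies Assumption 1 with these $\mu,\beta,\ell$, and has $U$ convex and $L_U\le L$, on which Algorithm 1 alternates forever between two nonstationary points.* □

The right-hand sides of (5) and (6), with $L=L_U$, differ by at most $9\ell$. For example, when $\beta=\mu=0$ and $L_U$ is unrestricted, the critical gain is $\frac\ell2\ln Q+O(\ell)$.

## IV. THE OPTIMAL NUMBER OF PRICE EXCHANGES

We now ask what any method can achieve with the information that the DDPA uses. In one *round*, a profile $y\in\mathcal K$ is announced. For every $q$, the price $\pi_q(y)$ and the entire function $f_q(\cdot,y_{-q})$ then become known.

A *pricing algorithm* is any measurable, possibly randomized, rule that selects the next profile, and finally an output in $\mathcal K$, from all previous answers. It knows $\mathcal K$, $x^{(0)}$ and the problem constants. Computation and pooling of information are free. Gradient methods with feasible iterates are included, since $\nabla_qU=\nabla_qf_q+\pi_q$.

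### A. Accelerated pricing

Set $\tau=\Lambda$. For an anchor $z\in\mathcal K$ and a profile $y\in\mathcal K$, define $S_z(y)\triangleq(x,v)$ by

$$x_q=\operatorname*{argmin}_{\xi\in\mathcal K_q}\Big\{f_q(\xi,y_{-q})+\pi_q(y)^T\xi+\rho\|\xi-z_q\|^2+\frac\tau2\|\xi-y_q\|^2\Big\},\tag{7}$$

$$v=e(x,y)-\tau(x-y).$$

This takes two rounds, one at $y$ and one at $x$. Let

$$N=\lceil4\sqrt{\tau/\rho}\,\rceil,\qquad J=\lceil\log_2(6\tau/\rho)\rceil.$$

An *epoch* $E_z(w)$ starts from $x^0=u^0=w$. For $k=0,\dots,N-1$ it performs

$$y^k=\frac{kx^k+2u^k}{k+2},\qquad(x^{k+1},v^k)=S_z(y^k),\qquad u^{k+1}=\operatorname{Proj}_{\mathcal K}\Big(u^k-\frac{k+1}{2\tau}v^k\Big),$$

and it returns $x^N$.

---

**Algorithm 2: Accelerated Dynamic Pricing**

**Data:** $\varepsilon>0$ and $z=x^{(0)}\in\mathcal K$.

**(S.1):** Compute $w=E_z(z)$.

**(S.2):** If $\|w-z\|>\varepsilon/(5\rho)$, set $z\leftarrow w$ and return to (S.1).

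**(S.3):** Repeat $w\leftarrow E_z(w)$ a total of $J$ times. Output the point $x$ of $(x,v)=S_z(w)$.

---

All updates separate across the users. The test in (S.2) needs one network-wide scalar sum.

**Theorem 4:** *Under Assumption 1, Algorithm 2 outputs an $\varepsilon$-stationary point after at most*

$$2N\big(25\rho\Delta/\varepsilon^2+J+1\big)+2$$

*rounds. If $\ell\le L<\infty$ and $L_U\le L$, the same holds with $\tau=L$ when $f_q(\cdot,y_{-q})$ is replaced, in (7) and in $e$, by its linearization at $y_q$.* □

The linearized version is a gradient method of the known type [8], [9]. It is included to cover small $L$ in the next theorem.

### B. A matching lower bound

Let $\mathcal P(Q,L,\ell,\Delta)$ be the class of $Q$-user instances, in any dimension, that satisfy Assumption 1 with $\bar\beta\le\ell$, and have $L_U\le L$ and initial gap at most $\Delta$.

**Theorem 5:** *There are absolute constants $c,C>0$ with the following property. Let $Q\ge2$, $0<\ell\le L\le\infty$ and $\chi\triangleq\min\{L/\ell,\ln Q\}$. Suppose that $\ell\Delta/\varepsilon^2\ge C\sqrt\chi$.*

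*(a) A deterministic pricing algorithm finds an $\varepsilon$-stationary point of every instance in $\mathcal P(Q,L,\ell,\Delta)$ within $C\ell\sqrt\chi\,\Delta/\varepsilon^2$ rounds.*

*(b) Every randomized pricing algorithm that uses at most $c\ell\sqrt\chi\,\Delta/\varepsilon^2$ rounds fails to do so, with probability at least $0.99$, on some instance in this class.* □

The instances in (b) have compact strategy sets, so they also satisfy the hypotheses of [1].

The theorem identifies when exact best responses help in the worst case. For $L\le\ell\ln Q$, they improve on gradient steps by at most a constant factor. Beyond that point, the number of rounds stops growing with $L$.

## V. COUPLING CONSTANTS FOR SISO AND MIMO PROBLEMS

Consider the MIMO sum-rate problem of [1] with unit weights, whitened noise, unit power budgets and $n_T$ transmit antennas. The multicarrier SISO problem is the case of diagonal matrices. For transmit covariances $X_q$, let

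$$R_q=I+\sum_{r\ne q}H_{qr}X_rH_{qr}^H,\qquad T_q=R_q+H_{qq}X_qH_{qq}^H,$$

so that $f_q=\ln\det R_q-\ln\det T_q$.

For a Hermitian direction $D=(D_q)$, put $A_q=H_{qq}D_qH_{qq}^H$ and $B_q=\sum_{r\ne q}H_{qr}D_rH_{qr}^H$. Let $s=\max_q\|H_{qq}\|^2$ be the largest SNR. Let $\iota$ be the norm of the interference map $D\mapsto(B_q)$ in Frobenius norms.

With $\|Y\|_T^2=\operatorname{tr}(T^{-1}YT^{-1}Y)$, the second derivative of $f_q$ along $D$ is

$$\|A_q\|_{T_q}^2+2\langle A_q,B_q\rangle_{T_q}-\big(\|B_q\|^2_{R_q}-\|B_q\|^2_{T_q}\big).$$

Since $T_q\succeq R_q\succeq I$, we have $\|Y\|_{T_q}\le\|Y\|_{R_q}\le\|Y\|_F$. The first term involves only $D_q$ and does not enter (3). We may therefore take

$$\beta=0,\qquad\bar\beta=\iota^2,\qquad\ell=2s\iota+\iota^2.$$

Evaluating at $X=0$ gives $L_U\ge s^2$. Evaluating at $X_q=I/n_T$ along $D_q=I/\sqrt{n_T}$ gives $\mu\le n_T^2$. Thus the condition of [1] requires $\tau\ge s^2/2-n_T^2$, while Theorem 2 applies as soon as

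$$\tau>(s\iota+\iota^2/2)\,\theta_Q.$$

For fixed $\iota$ and $Q$, the certified gain is linear rather than quadratic in the SNR. Theorems 3 and 5(b) concern the general class, and we do not claim that the logarithm is necessary for sum-rate problems.

## VI. CONCLUSIONS

Under Assumption 1, the proximal gain of dynamic pricing needs to compensate only for the coupling among the users, amplified by $\ln Q$. The resulting threshold is exact in the worst case, up to an additive multiple of $\ell$. When $\bar\beta\le\ell\le L$, the quantity $\min\{L,\ell\ln Q\}$ also determines the dimension-free number of price exchanges at small tolerances. The results assume synchronous rounds, exact local solutions and known bounds on the coupling.

## APPENDIX A: PROOF OF PROPOSITION 1

Put $d=x-y$. For a set $G$ of users, $d_G$ denotes $d$ with the blocks outside $G$ set to zero.

**Part (c).** The diagonal blocks of $H=\nabla^2U(x)$ are $\nabla^2_{qq}f_q+P_q\succeq-\bar\beta I$. Let $A$ be a uniformly random set of users. For any vector $w$,

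$$\sum_{q\ne r}w_q^TH_{qr}w_r=4\,\mathbb E[w_A^THw_{A^c}]\ge-4\ell\,\mathbb E\big[\|w_A\|\|w_{A^c}\|\big]\ge-2\ell\|w\|^2.$$

**Part (b).** Give the users distinct labels of $k=\lceil\log_2Q\rceil$ bits. Let $G_i(q)$ be the class of users whose first $i$ bits agree with those of $q$. Then

$$\tilde e_q(x,y)\triangleq\nabla_qU(x)-\nabla_qU(x_q,y_{-q})=\sum_{i=1}^k\big[\nabla_qU(y+d_{G_{i-1}(q)})-\nabla_qU(y+d_{G_i(q)})\big].$$

Fix $i$ and a class $G=G_i(q)$, with sibling $G'=G_{i-1}(q)\setminus G$. By integrating (3), the $i$-th summands, stacked over the users of $G$, have norm at most $\ell\|d_{G'}\|$. Different classes have disjoint siblings. So the $i$-th summands, stacked over all users, have norm at most $\ell\|d\|$. Hence $\|\tilde e\|\le k\ell\|d\|$.

Finally, $e_q-\tilde e_q=\pi_q(x_q,y_{-q})-\pi_q(y)$ has norm at most $\bar\beta\|d_q\|$ by (2).

**Part (a).** Since $\Phi=\int_0^1\tilde e(y+td,y)^Td\,dt$, we have $|\Phi|\le\frac12k\ell\|d\|^2$. It remains to prove the bound with $\ln Q+3$.

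*Step 1: an exact formula.* Define $g(s)=U(y_1+s_1d_1,\dots,y_Q+s_Qd_Q)$ on $[0,1]^Q$. Let $\xi_1,\dots,\xi_Q$ be independent exponential variables with mean one. Consider the random path

$$s_q(\lambda)=\frac\lambda{\lambda+\xi_q},\qquad\dot s_q=\frac{s_q(1-s_q)}\lambda,\qquad 0<\lambda<\infty.$$

Coordinate $q$ reaches level $t$ at time $\lambda_q(t)=\xi_qt/(1-t)$. Integrating $\nabla g$ along the path and changing variables in each term gives

$$\begin{aligned}\Phi&=\sum_q\int_0^1\big[\partial_qg\big(t,s_{-q}(\lambda_q(t))\big)-\partial_qg(t,0)\big]dt\\&=\sum_{q\ne r}\int_0^1\!\!\int_0^\infty\mathbf 1\{\lambda<\lambda_q(t)\}\,\partial_{qr}g\big(t,s_{-q}(\lambda)\big)\,\dot s_r(\lambda)\,d\lambda\,dt.\end{aligned}$$

The second derivatives of $g$ are bounded and $\int\dot s_r\,d\lambda=1$, so we may take expectations under the integrals. The indicator is independent of $s_{-q}$. Its mean is

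$$e^{-\lambda(1-t)/t}=\frac{t^2}{\lambda}\,p_\lambda(t),$$

where $p_\lambda$ is the density of $s_q(\lambda)$. Therefore

$$\Phi=\int_0^\infty\mathbb E\Big[\sum_{q\ne r}s_q^2\,s_r(1-s_r)\,\partial_{qr}g(s)\Big]\frac{d\lambda}{\lambda^2}.\tag{8}$$

*Step 2: a random partition.* Given $s=s(\lambda)$, put each user $q$ in a set $A$ independently with probability $s_q$. Let $w=(s_qd_q)_q$, $u=w_A$ and $v=w_{A^c}$. The sum in (8) equals $\mathbb E[u^T\nabla^2U(y+w)v\mid s]$. By (3),

$$|\Phi|\le\ell\int_0^\infty\mathbb E\big[\|u\|\|v\|\big]\frac{d\lambda}{\lambda^2}.\tag{9}$$

*Step 3: the integral.* Let $\lambda_0=1/(2Q)$. For $\lambda\ge\lambda_0$, use $\|u\|\|v\|\le\frac12\sum_qs_q^2\|d_q\|^2$. Integration by parts and Jensen's inequality give

$$\int_{\lambda_0}^\infty\mathbb E[s_q^2]\frac{d\lambda}{\lambda^2}=\mathbb E\frac1{\lambda_0+\xi_q}=\mathbb E\ln\Big(1+\frac{\xi_q}{\lambda_0}\Big)\le\ln(2Q+1).$$

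For $\lambda<\lambda_0$, use $\|u\|\|v\|\le\sum_q\|u_q\|\|v_{-q}\|$. The two factors in each term are independent. Bounding the exponential density by one gives

$$\mathbb E[s_q^2]\le\int_0^\infty\frac{\lambda^2\,dt}{(\lambda+t)^2}=\lambda,\qquad\mathbb E[s_q^2(1-s_q)]\le\int_0^\infty\frac{\lambda^2t\,dt}{(\lambda+t)^3}=\frac\lambda2.$$

So $\mathbb E\|u_q\|\le\lambda\|d_q\|$ and $\mathbb E\|v_{-q}\|\le\sqrt{\lambda/2}\,\|d\|$. This range contributes at most

$$\sqrt{Q/2}\,\|d\|^2\int_0^{\lambda_0}\lambda^{-1/2}d\lambda=\|d\|^2$$

to the integral in (9). Altogether, $|\Phi|\le\frac\ell2[2+\ln(2Q+1)]\|d\|^2$. For $Q\ge2$ we have $\ln(2Q+1)\le\ln Q+1$, which completes the proof. ∎

## APPENDIX B: PROOFS OF THEOREMS 2 AND 3

### A. Proof of Theorem 2

Write $y=x^{(n)}$, $x=x^{(n+1)}$ and $d=x-y$. Optimality in (S.1) means

$$-\big[\nabla_qf_q(x_q,y_{-q})+\pi_q(y)+\tau d_q\big]\in N_{\mathcal K_q}(x_q).\tag{10}$$

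In particular, $[\nabla_qf_q(x_q,y_{-q})+\pi_q(y)]^Td_q\le-\tau\|d_q\|^2$. Strong convexity of $f_q(\cdot,y_{-q})$ then yields

$$\nabla_qU(y)^Td_q\le-(\tau+\mu)\|d_q\|^2,$$

$$f_q(x_q,y_{-q})-f_q(y)+\pi_q(y)^Td_q\le-(\tau+\mu/2)\|d_q\|^2.$$

If $L_U<\infty$, the first inequality gives

$$U(x)-U(y)\le-(\tau+\mu-L_U/2)\|d\|^2.$$

The second inequality and (2) give

$$U(x_q,y_{-q})-U(y)\le-\tfrac12(2\tau+\mu-\beta)\|d_q\|^2.$$

Summing over $q$ and using Proposition 1(a),

$$U(x)-U(y)\le-\tfrac12(2\tau+\mu-\beta-\ell\theta_Q)\|d\|^2.$$

The better of the two bounds is the claimed descent inequality. Coercivity makes the iterates bounded, and $\sum_n\|x^{(n+1)}-x^{(n)}\|^2\le\Delta/\gamma$.

By (10), $e(x,y)-\tau d\in\nabla U(x)+N_{\mathcal K}(x)$. Hence $\operatorname{res}(x)\le(\tau+\Lambda)\|d\|$ by Proposition 1(b). This proves the rate and shows that $\operatorname{res}(x^{(n)})\to0$. Limit points are stationary because $\nabla U$ is continuous and $N_{\mathcal K}$ has a closed graph. ∎

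### B. Proof of Theorem 3

*Parameters.* Put

$$S=2\tau+\mu+4\ell,\qquad\Gamma=\min\{S/\ell,(\ln Q-2)_+\},\qquad\beta'=S-\ell\Gamma.$$

By (6), $0\le\beta'\le\beta$ and $S+\mu+2\ell\le L$.

Choose a $C^2$ function $\phi$ on $[0,\infty)$ with

$$\phi=0\text{ on }[0,4],\qquad0\le m\phi''(m)\le1,\qquad\phi'=\Gamma\text{ on }[Q,\infty).$$

If $\Gamma=0$, take $\phi=0$. If $\Gamma>0$, then $Q\ge8$ and $\Gamma<\int_4^Qdm/m$, so such a function exists.

*The instance.* Let $h(z)=\frac12\phi(\|z\|^2)$ and $h_q(z)=z_q^2h(z)/\|z\|^2$, with $h_q(0)=0$. With indices modulo $Q$, define

$$V_q(x)=h_q(x-\mathbf 1)+h_q(x+\mathbf 1)-\frac\Gamma2x_q^2,\qquad V=\sum_qV_q,$$

$$f_q=\ell V_q+\frac{\mu+2\ell}2x_q^2+\frac{\beta'-2\ell}2x_{q+1}^2.$$

Then $U=\ell V+\frac12(\mu+\beta')\|x\|^2$.

*The constants.* We have $\nabla^2h(z)=\phi'I+2\phi''zz^T$, which equals $\Gamma I$ when $\|z\|^2\ge Q$. At least one of $\|x\pm\mathbf 1\|^2$ is at least $Q$. Hence $\nabla^2V(x)=\nabla^2h(z)$ for one of $z=x\pm\mathbf 1$.

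It follows that $0\preceq\nabla^2V\preceq(\Gamma+2)I$. So $U$ is convex and $L_U\le S+\mu+2\ell\le L$. For disjoint $u,v$ we have $2|z^Tu||z^Tv|\le\|z\|^2\|u\|\|v\|$, which proves (3).

For $z\ne0$, write $m=\|z\|^2$ and $p=z_q^2/m$. Also let $b=m\phi''(m)$ and $a=m^{-1}\int_0^mt\phi''(t)\,dt$, both of which lie in $[0,1]$. Differentiating $h-h_q=\frac12(m-z_q^2)\phi(m)/m$ twice gives

$$\partial_q^2(h-h_q)=(1-p)\big[(1-4p)a+2pb\big].\tag{11}$$

This is at most $1$, and it is nonnegative when $p\le1/4$. Consequently

$$P_q=\ell\,\partial_q^2(V-V_q)+\beta'-2\ell\le\beta',\qquad\partial_q^2f_q=\partial_q^2U-P_q\ge\mu.$$

A finite $\bar\beta$ exists by compactness, so Assumption 1 holds.

*The cycle.* Consider the segment $x_{-q}=\mathbf 1$, $x_q\in[-1,1]$, and suppose that $\Gamma>0$. On this segment, $\|x-\mathbf 1\|^2\le4$, while $z=x+\mathbf 1$ has $m\ge Q$ and $p\le1/Q$. Hence $\partial_qV=\Gamma$ along the segment, and (11) gives $\partial_q^2V_q\le0$. Both facts are trivial if $\Gamma=0$.

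Thus, in the best response to $\mathbf 1$, the objective of user $q$ has second derivative at most $\tau+\mu+2\ell$. Its derivative at $x_q=1$ is

$$\partial_qU(\mathbf 1)=\ell\Gamma+\mu+\beta'=2(\tau+\mu+2\ell).$$

The derivative is therefore positive on $(-1,1]$, and every user responds with $-1$. All the $f_q$ are even, so the response to $-\mathbf 1$ is $\mathbf 1$. Since $\partial_qU(\mathbf 1)>0$, neither point is stationary. ∎

## APPENDIX C: PROOF OF THEOREM 4

Fix an anchor $z$. By Proposition 1(c), $F=U+\rho\|\cdot-z\|^2$ is $\rho$-strongly convex on $\mathcal K$. Let $z^*$ be its minimizer.

If $(x,v)=S_z(y)$, optimality in (7) gives $v\in\nabla F(x)+N_{\mathcal K}(x)$. Moreover,

$$\|v+\tau(x-y)\|\le\tau\|x-y\|.$$

This follows from Proposition 1(b). In the linearized version it holds because $e=\nabla U(x)-\nabla U(y)$. Squaring gives

$$v^T(y-x)\ge\|v\|^2/(2\tau).\tag{12}$$

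*One epoch.* Let $A_k=k(k+1)/(4\tau)$ and $a_k=A_{k+1}-A_k=(k+1)/(2\tau)$. Then $a_k^2\le A_{k+1}/\tau$ and $A_{k+1}y^k=A_kx^k+a_ku^k$. Write $\delta_k=F(x^k)-F(z^*)$. Convexity, (12) and nonexpansiveness of the projection give

$$\begin{aligned}A_{k+1}\delta_{k+1}-A_k\delta_k&\le A_{k+1}(v^k)^T(x^{k+1}-y^k)+a_k(v^k)^T(u^k-z^*)\\&\le-\tfrac12a_k^2\|v^k\|^2+a_k(v^k)^T(u^k-z^*)\\&\le\tfrac12\|u^k-z^*\|^2-\tfrac12\|u^{k+1}-z^*\|^2.\end{aligned}$$

Summing over $k$ yields $\delta_N\le2\tau\|w-z^*\|^2/N^2\le\frac\rho8\|w-z^*\|^2$. By strong convexity,

$$F(E_z(w))\le F(w),\qquad\|E_z(w)-z^*\|\le\tfrac12\|w-z^*\|.\tag{13}$$

*Number of epochs.* Put $r=\varepsilon/(5\rho)$. In (S.1), (13) gives $U(w)+\rho\|w-z\|^2\le U(z)$. The anchor therefore changes at most $\Delta/(\rho r^2)=25\rho\Delta/\varepsilon^2$ times. Each epoch takes $2N$ rounds, which gives the stated count.

*The output.* On entering (S.3), (13) implies $\|z-z^*\|\le2r$ and $\|w-z^*\|\le r$. After $J$ more epochs, $\|w-z^*\|\le\rho r/(6\tau)$.

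For $(x,v)=S_z(w)$, strong monotonicity gives $v^T(x-z^*)\ge\rho\|x-z^*\|^2$. So $\rho\|x-z^*\|\le\|v\|$. Adding $v^T(x-z^*)\ge0$ to (12) gives $\|v\|\le2\tau\|w-z^*\|\le\rho r/3$. Hence

$$\operatorname{res}(x)\le\|v\|+2\rho\|x-z\|\le3\|v\|+4\rho r\le\varepsilon.\qquad∎$$

## APPENDIX D: PROOF OF THEOREM 5

For part (a), apply Theorem 4 with $\bar\beta=\ell$ and $\rho=3\ell$. Use the version with the smaller gain, so that $\tau=\min\{L,\Lambda\}=\Theta(\ell\chi)$. Both $N$ and $J$ are $O(\sqrt\chi)$, and the claim follows.

For part (b), we build a chain whose links have stiffness of order $\chi$. A link stays invisible to each user until some other user has moved along it. Fix

$$\omega=400,\qquad M=\min\{Q,\,2\exp(L/\ell-1)\},\qquad\kappa=\ln\frac{(M+1)Q}{M+Q}.$$

Since $2\le M\le Q$, we have $\ln\frac{M+1}2\le\kappa\le\ln(M+1)$. Thus $\kappa\ge0.4$ and $\kappa=\Theta(\chi)$. The chain length $T\ge1$ is chosen at the end.

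### A. A scalar chain

Following [10], let

$$\Upsilon(t)=\int_1^t\frac{s^2(s-1)}{1+s^2}\,ds,\qquad F(z)=\kappa\sum_{j=1}^T(z_j-z_{j-1})^2+\sum_{j=1}^T\Upsilon(z_j),\qquad z_0=1.$$

Then $\Upsilon\ge0$, $\Upsilon(0)\le1$, $\Upsilon'(0)=\Upsilon''(0)=0$ and $|\Upsilon''|\le2$. Also, $\Upsilon'<0$ on $(-\infty,1)\setminus\{0\}$, and $\Upsilon'(t)\to-\infty$ as $t\to-\infty$. We need a version of [10, Lemma 3] stated in terms of function values.

**Lemma 6:** *There is an absolute constant $\delta\in(0,1/8]$ with the following property. If $z_T\le1/4$, there is $d\in[0,\delta]^T$ such that $z_j+d_j\le1/2$ whenever $d_j>0$, and*

$$F(z+d)+\omega\|d\|^2\le F(z)-\delta^2\sqrt\kappa.$$

*Proof:* Fix a strictly decreasing $C^2$ function $Z$ with bounded $Z''$ such that

$$Z(-\infty)=\tfrac12,\qquad Z(+\infty)=-\infty,\qquad Z(0)=0,\qquad Z''(0)>0.$$

There are $s_0,c_1>0$ such that $Z''\ge c_1$ on $[-2s_0,2s_0]$ and $\Upsilon'(Z(s))\le-c_1$ for $|s|\ge s_0$. Fix $h>0$ with $2h\le s_0$ and $4h^2\sup|Z''|\le c_1$.

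For $t\in\mathbb R$, put $\zeta_j=Z(hj/\sqrt\kappa-t)$. Then $\kappa(\zeta_{j+1}-2\zeta_j+\zeta_{j-1})=h^2Z''(s')$ for some $s'$ within $2h$ of $s=hj/\sqrt\kappa-t$. Treating $|s|\le s_0$ and $|s|>s_0$ separately gives

$$-2\kappa(\zeta_{j+1}-2\zeta_j+\zeta_{j-1})+\Upsilon'(\zeta_j)\le-c_2,\qquad c_2=\min\{2h^2c_1,\,c_1/2\}.\tag{14}$$

Let $\delta=\min\{1/8,\,c_2/(\omega+2)\}$. As $t$ increases, $\max_{1\le j\le T}(\zeta_j-z_j)$ moves continuously from $-\infty$ to a limit of at least $1/4$. Choose $t$ so that it equals $\delta$, and set $d_j=(\zeta_j-z_j)_+$. Note that $d_0=0$.

Write $(\partial d)_j=d_j-d_{j-1}$. The inequality $(a-b)(a_+-b_+)\ge(a_+-b_+)^2$ gives

$$\langle\partial z,\partial d\rangle\le\langle\partial\zeta,\partial d\rangle-\|\partial d\|^2.$$

Summation by parts, with $\zeta_{T+1}\le\zeta_T$, gives

$$\langle\partial\zeta,\partial d\rangle\le-\sum_{j=1}^Td_j(\zeta_{j+1}-2\zeta_j+\zeta_{j-1}).$$

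Since $z_j+d_j=\zeta_j$ whenever $d_j>0$, we also have $\Upsilon(z_j+d_j)-\Upsilon(z_j)\le\Upsilon'(\zeta_j)d_j+d_j^2$. Combining these three inequalities with (14),

$$\begin{aligned}F(z+d)-F(z)+\omega\|d\|^2&\le-c_2\sum_jd_j+(\omega+1)\|d\|^2-\kappa\|\partial d\|^2\\&\le-\|d\|^2-\kappa\|\partial d\|^2\le-2\sqrt\kappa\,\|d\|\|\partial d\|.\end{aligned}$$

Finally, $\delta^2\le\sum_j|d_j^2-d_{j-1}^2|\le2\|d\|\|\partial d\|$. ∎

### B. A link that no single user can detect

Let $0<\sigma\le1/4$. Take an even $C^2$ function $\psi$ with $0\le\psi''\le2$, such that $\psi=0$ on $[-2\sigma,2\sigma]$ and $\psi''=2$ outside $[-3\sigma,3\sigma]$. Then $\psi'^2\le4\psi$ and $0\le t^2-\psi(t)\le6\sigma|t|$.

For $u\in\mathbb R^Q$, put $a_q=\psi(u_q)$ and $m=\sum_qa_q$. Define

$$\lambda_q(u)=\ln\frac{(M+1)m+\sigma}{Ma_q+m+\sigma}\in[0,\ln(M+1)],\qquad\mathcal E_q(u)=a_q\lambda_q(u).$$

**Lemma 7:** *(a) If $|u_r|\le2\sigma$ for all $r\ne q$, then $\mathcal E_q(u)=0$. If $|u_r|\le2\sigma$ for all $r$, then every $\nabla\mathcal E_q(u)$ vanishes.*

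*(b) As $\sigma\to0$, $\mathcal E_q(t\mathbf 1)\to\kappa t^2$ uniformly for bounded $t$.*

*(c) For all $u,v\in\mathbb R^Q$,*

$$\sum_q\big|v^T\nabla^2\mathcal E_q(u)v-\psi''(u_q)\lambda_q(u)v_q^2\big|\le44\|v\|^2.$$

*Proof:* In the first case of (a), $m=a_q$, so $\lambda_q=0$. In the second, all $\psi'(u_r)$ vanish. Part (b) follows from $0\le\kappa\psi(t)-\mathcal E_q(t\mathbf 1)\le\sigma$.

For (c), let dots denote derivatives along $v$. We have $\dot a_r^2\le4a_rv_r^2$ and $0\le\ddot a_r\le2v_r^2$.

Consider any $D=\sigma+\sum_rc_ra_r$ with $c_r\ge0$, and put $S=\sum_rc_rv_r^2$. Then $\dot D^2\le4DS$ and $0\le\ddot D\le2S$. So the first derivative of $\ln D$ has modulus at most $2\sqrt{S/D}$, and the second lies in $[-4S/D,\,2S/D]$.

The numerator and the denominator in $\lambda_q$ both have this form. For each of them,

$$a_qS/D\le\nu_q\triangleq v_q^2+(a_q/m)\|v\|^2,$$

where $a_q/m$ is read as $0$ if $m=0$. The $q$-th term in (c) is therefore

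$$|2\dot a_q\dot\lambda_q+a_q\ddot\lambda_q|\le16\nu_q+6\nu_q.$$

Since $\sum_q\nu_q\le2\|v\|^2$, the claim follows. ∎

### C. The instance

Let $B=[b_1,\dots,b_T]\in\mathbb R^{n\times T}$ have orthonormal columns. Each $\mathcal K_q$ is the ball of radius $R$ about the origin of $\mathbb R^n$, and $x^{(0)}=0$. Put $\bar x=Q^{-1}\sum_qx_q$. Define $u^j\in\mathbb R^Q$ by

$$u_q^1=b_1^Tx_q-1,\qquad u_q^j=(b_j-b_{j-1})^Tx_q\quad(j\ge2).$$

Let $\Upsilon_\sigma(t)=\Upsilon(\operatorname{sign}(t)(|t|-\sigma)_+)$. This function is $C^2$, is constant on $[-\sigma,\sigma]$, and satisfies $|\Upsilon_\sigma''|\le2$. With indices modulo $Q$, set

$$f_q(x)=\sum_{j=1}^T\mathcal E_q(u^j)+\omega\|x_q-\bar x\|^2+\eta\|x_q\|^2+\sum_{j=1}^T\Upsilon_\sigma(b_j^Tx_{q+1}).\tag{15}$$

Write $g_0=\delta^2\sqrt\kappa$ and $G(\xi)=F(B^T\xi)+\eta\|\xi\|^2$. We choose $\eta$, $R$ and $\sigma$ in this order, independently of $n$ and $B$.

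1. Let $\eta=\min\{1,\,g_0/(2T+4)\}$.
2. Take $R>\sqrt T+1$ so large that, whenever $\|\xi\|\ge R-\sqrt T$, a unit step from $\xi$ toward the origin lowers $G$ by at least $\omega+g_0$. This is possible because $\xi^T\nabla G(\xi)\ge2\eta\|\xi\|^2-\kappa-T$.
3. Take $\sigma$ so small that $|U(\xi,\dots,\xi)/Q-G(\xi)|\le\eta$ for $\|\xi\|\le R$. This is possible by Lemma 7(b) and the locally uniform convergence $\Upsilon_\sigma\to\Upsilon$.

We now check the constants. The linear part of $x\mapsto(u^j)_j$ acts separately on each user and has norm at most $2$. By Lemma 7(c), the Hessian of $\sum_{q,j}\mathcal E_q(u^j)$ is a block-diagonal matrix between $0$ and $8\ln(M+1)I$, plus a matrix of norm at most $176$.

Apply the same lemma to directions supported on user $q$. The links then contribute at least $-176I$ to $\nabla^2_{qq}f_q$, and at most $176$ to $\|P_q\|$. Adding the other terms of (15) gives:

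- $\nabla^2_{qq}f_q\succeq[2\omega(1-1/Q)^2-176]I\succeq0$;
- $\|P_q\|\le176+\omega/2+2\le1000$;
- condition (3) with constant $176+2\omega\le1000$;
- $L_U\le8\ln(M+1)+980\le1000\,[1+\ln(M/2)]\le1000\,L/\ell$.

Moreover, $U\ge0$ and $U(0)\le Q(\kappa+T)$.

**Lemma 8:** *If $x\in\mathcal K$ and $b_T^T\bar x\le1/4$, then $\operatorname{res}(x)^2\ge\omega Qg_0$.*

*Proof:* Let $\hat x=(\bar x,\dots,\bar x)$ and $D=\|x-\hat x\|$. The function $W(x)=U(x)-\omega\|x-\hat x\|^2$ is invariant under permutations of the users, and $\nabla^2W\succeq-178I\succeq-\omega I$. Apply Jensen's inequality to $W+\frac\omega2\|\cdot\|^2$ over all permutations. This gives $W(\hat x)\le W(x)+\frac\omega2D^2$, so $U(x)\ge U(\hat x)$.

Let $v\in\nabla U(x)+N_{\mathcal K}(x)$ and $x'=(\xi,\dots,\xi)\in\mathcal K$. Use the Hessian bound on $W$ and expand the quadratic $U-W$ exactly:

$$\begin{aligned}U(x')&\ge U(x)+v^T(x'-x)-\frac\omega2\|x'-x\|^2+\omega D^2\\&\ge U(\hat x)-\frac{\|v\|^2}{2\omega}-\omega\|x'-x\|^2+\omega D^2.\end{aligned}$$

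Since $\|x'-x\|^2=D^2+Q\|\xi-\bar x\|^2$, the choice of $\sigma$ yields

$$\|v\|^2\ge2\omega Q\big[G(\bar x)-G(\xi)-\omega\|\xi-\bar x\|^2-2\eta\big].\tag{16}$$

If $\|\bar x\|\ge R-\sqrt T$, obtain $\xi$ from $\bar x$ by a unit step toward the origin. The bracket in (16) is then at least $g_0-2\eta$.

Otherwise, apply Lemma 6 to $z=B^T\bar x$ and take $\xi=\bar x+Bd$, which is feasible. Here

$$\|\xi\|^2-\|\bar x\|^2=\sum_jd_j(2z_j+d_j)\le T,$$

so the bracket is at least $g_0-(T+2)\eta$. In both cases it is at least $g_0/2$. ∎

### D. One link per round

Call a profile $y$ *$t$-small* if $|b_j^Ty_q|\le\sigma$ for all $q$ and all $j\ge t$. Define the *$t$-truncated instance* by deleting from (15) the links with $j>t$ and replacing the $\Upsilon_\sigma$ terms with $j>t$ by $\Upsilon(0)$. It depends only on $b_1,\dots,b_t$.

At a $t$-small profile, $|u_r^j|\le2\sigma$ for all $r$ and all $j>t$. By Lemma 7(a), the true and the truncated instance then have the same prices and the same functions $f_q(\cdot,y_{-q})$. This also uses the fact that the $\Upsilon_\sigma$ terms of $f_q$ do not involve $x_q$.

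Draw $B$ uniformly at random, and condition on the algorithm's random seed. Suppose that the algorithm uses at most $T-1$ rounds. Pad it to exactly $T-1$ rounds and regard its output as profile number $T$.

Consider an auxiliary run in which round $t$ is answered by the $t$-truncated instance. Its profile $\tilde y^t$ depends only on $b_1,\dots,b_{t-1}$. Given these vectors, each $b_j$ with $j\ge t$ is uniform on the unit sphere of their orthogonal complement. Hence

$$\mathbb E(b_j^T\tilde y_q^t)^2\le R^2/(n-T).$$

By Markov's inequality and a union bound, every $\tilde y^t$ with $t\le T$ is $t$-small, except with probability at most

$$\frac{QT^2R^2}{\sigma^2(n-T)}.$$

Choose $n$ so large that this is at most $0.01$. Outside the exceptional event, induction on $t$ shows that the true run coincides with the auxiliary one. Its output is then $T$-small, and Lemma 8 applies.

By averaging, there is a fixed $B$ for which the output satisfies $\operatorname{res}^2\ge\omega Qg_0$ with probability at least $0.99$ over the seed.

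### E. Scaling

Replace $f_q(x)$ by $(\ell\alpha^2/1000)f_q(x/\alpha)$ and $\mathcal K$ by $\alpha\mathcal K$, where $\alpha>0$ is defined by

$$(\ell\alpha/1000)^2\,\omega Qg_0=2\varepsilon^2.$$

The scaled instance satisfies Assumption 1 with coupling constant $\ell$, $\bar\beta\le\ell$ and $L_U\le L$. The preceding argument applies to it unchanged, and gives an output with residual larger than $\varepsilon$. Its initial gap is at most

$$\frac{\ell\alpha^2}{1000}\,Q(\kappa+T)=\frac{5\varepsilon^2(\kappa+T)}{\delta^2\ell\sqrt\kappa}.$$

This is at most $\Delta$ for

$$T=\Big\lfloor\frac{\delta^2\ell\sqrt\kappa\,\Delta}{5\varepsilon^2}-\kappa\Big\rfloor.$$

Since $\kappa=\Theta(\chi)$, the hypothesis $\ell\Delta/\varepsilon^2\ge C\sqrt\chi$, with $C$ large enough, gives $T-1\ge c\,\ell\sqrt\chi\,\Delta/\varepsilon^2$. ∎
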